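# The exact clustering risk of the block vertex components model with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms hold many small communities, and it is natural to ask how many can be learned from $m$ interactions. Zhang and Dempsey introduced the block vertex components model (B-VCM) and proved a recovery guarantee for two communities. We determine how far recovery extends as the number $K$ of communities grows. We take the B-VCM with one commentator per interaction, common power-law parameters, a symmetric Dirichlet propensity matrix and fixed hyperparameters. Error is measured by a degree-weighted pairwise loss. The optimal risk tends to zero if and only if $K=o(m^{2/3}/(\log m)^{1/3})$, and a polynomial-time algorithm succeeds in this range. When $m^2/(K^3\log K)\to\tau$, we find the limiting risk exactly for all but countably many $\tau$. It is given by a variational problem on the weights of a single community. Only a core of each community can be recovered, and for some parameters the risk jumps as $\tau$ increases. Random block activity levels lower the information needed to join two nodes from $\log K$ to $\frac34\log K$.

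***Keywords—*** Edge Exchangeable Model, Community Detection, Lower Bound, Phase Transition, Power-law Degree Distribution

## 1 Introduction

Many networks are recorded as a stream of interactions, such as comments on posts. Edge exchangeable models [7] take these interactions as the sampling units. Zhang and Dempsey [16] added latent node-level communities to this framework. Their canonical example, the B-VCM, has power-law node weights within each block and a Dirichlet matrix of propensities between blocks.

Their recovery result [16, Theorem 2.12] concerns two balanced, assortative blocks with equal power-law parameters. Given a good enough initial labeling, it states that high-degree nodes are labeled consistently. The model is defined for any number $K$ of blocks, however, and is applied to a platform with millions of interactions. We ask how large $K$ can be before every method fails.

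The propensity matrix has $K^2$ entries, which suggests the answer $\sqrt m$. Under the model's own Dirichlet law for this matrix, with common power-law parameters and a degree-weighted loss, the answer is $m^{2/3}/(\log m)^{1/3}$. At that scale almost all pairs of blocks have never interacted. Our main result is a lower bound on the risk at this scale, together with an estimator that matches it.

### 1.1 Relevant Prior Work

Stochastic block models with growing $K$ are studied in [6] and, for planted partitions, in [4, 5]. Resolution limits of particular model selection criteria appear in [12, 13]. The closest precedent for our scale is Even, Giraud and Verzelen [9]. They show, up to constants, that clustering $n$ Gaussian vectors in dimension $p$ needs squared separation $\log K\vee\sqrt{pK\log K/n}$. Formally setting $p=n=K$ and the squared separation equal to $m/K$ gives $m^2\asymp K^3\log K$. This analogy does not determine the risk. We know of no earlier lower bound for the B-VCM with growing $K$.

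Our formula is closest in spirit to the limiting error curves for planted subgraphs [10, 11]. As in that work, we study the overlap between the truth and a posterior sample. Here the posterior also involves infinitely many unknown node weights, which affect the answer at leading order. We handle them with a two-part code, a standard device from description length theory [2].

### 1.2 Outline and main contributions

All results concern the model and loss of Definitions 2.1 and 2.2.

1. Theorem 2.5 gives the limiting optimal risk when $m^2/(K^3\log K)\to\tau$, for all but countably many $\tau$. Corollary 2.6 deduces the condition for consistency.
2. Proposition 2.4 describes the risk curve. With equally active blocks it has a sharp onset and, when the concentration parameter $\theta$ is large, a jump.
3. Theorem 3.1 shows that an exhaustive-search estimator approaches the curve.
4. Theorem 3.2 gives a polynomial-time algorithm that clusters all high-degree nodes exactly once $m^2/(K^3\log K)$ is large enough.

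Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Block Edge Exchangeable Model with Many Blocks

### 2.1 Motivating Example

This subsection is informal. Consider two users who each write about $m/K$ comments. The number of posters to whom both reply is of order $m^2/K^3$, and it is larger by a constant factor if the users share a block. The right partner must be picked from about $K$ candidates, so this number must reach order $\log K$.

Two further effects set the exact risk. First, once two posters are known to share a block, replies to them can be pooled. Progress in one block therefore helps in the others. Second, users in one block have nearly the same ratio of posts to comments. This ratio is measured to precision about $K^{-1/4}$, so if it varies across blocks, only about $K^{3/4}$ candidates remain.

### 2.2 Notations and Data

Fix $\alpha\in(0,1)$, $\theta>-\alpha$, $\zeta>0$ and $\omega\in(0,\infty]$. We use the mixture form of the model [16, equation (5)].

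**Definition 2.1 (B-VCM).** The population is $[K]\times\mathbb N$, and $\sigma$ is its partition into the blocks $\{b\}\times\mathbb N$. Draw the following independently.

- In each block, draw GEM$(\alpha,\theta)$ weights $f_{(b,i)}=V_{b,i}\prod_{j<i}(1-V_{b,j})$, with independent $V_{b,i}\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$.
- Draw activities $\gamma_b$ from the Gamma law with shape $\omega$ and mean one, and set $\pi_b=\gamma_b/\sum_{b'}\gamma_{b'}$. If $\omega=\infty$, set $\gamma_b=1$.
- Draw each row of the $K\times K$ matrix $\mathcal B$ from Dirichlet$(\zeta,\dots,\zeta)$.

Given these, the poster–commentator pairs $E_t=(S_t,R_t)$ are i.i.d., with
$$\mathbb P(E_t=(u,v)\mid f,\gamma,\mathcal B)=\pi_b\,\mathcal B(b,b')f_uf_v$$
for $u$ in block $b$ and $v$ in block $b'$. The data $\mathbf Y_m$ are $E_1,\dots,E_m$, with nodes renamed in order of appearance.

Finite $\omega$ gives the Dirichlet law of $\pi$ used in [16]. The case $\omega=\infty$ gives the equal activities assumed in their recovery theorem.

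**Definition 2.2 (Risk).** An estimator $\hat\sigma$ is a partition of the observed nodes, computed from $\mathbf Y_m$. Unobserved nodes are treated as singletons. Its loss is
$$\mathcal L(\hat\sigma)=\frac K{m^2}\,\#\{(s,t)\in[m]^2:\text{ exactly one of }\sigma,\hat\sigma\text{ puts }R_s,R_t\text{ together}\}.$$
The optimal risk $\mathcal R(m,K)$ is the infimum of $\mathbb E\mathcal L(\hat\sigma)$ over all estimators. Estimators may use $K$ and the hyperparameters.

This is Binder's loss [3], with nodes weighted by in-degree. Leaving every node alone has limiting risk $1-q_0$, where
$$q_0=\mathbb E\sum_i f_{(1,i)}^2=\frac{1-\alpha}{1+\theta}.$$

We write $\eta\le\sigma$ if the partition $\eta$ refines $\sigma$, and $\eta\wedge\sigma$ for the common refinement. The *rank* of $\eta$ is $\mathrm{rk}(\eta)=\sum_{A\in\eta}(|A|-1)$. For $u$ in block $b$ put $z_u=\gamma_bf_u$. Writing $f(A)=\sum_{u\in A}f_u$, and likewise for $z$, define
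$$a(\eta)=\frac1K\sum_{A\in\eta}z(A)^2,\qquad q(\eta)=\frac1K\sum_{A\in\eta}f(A)^2 .$$
Let $\hat z_u$ and $\hat f_u$ be $K/m$ times the out-degree and in-degree of $u$, and define $\hat a,\hat q$ from them in the same way. Then
$$\mathcal L(\hat\sigma)=\hat q(\sigma)+\hat q(\hat\sigma)-2\hat q(\hat\sigma\wedge\sigma).\tag{1}$$

### 2.3 Sequential description

Put $r=1+1/\zeta$, and let $p(u,v)=\pi_bf_uf_v/K$ for $u$ in block $b$. Among the first $t$ interactions, let $n_t(b,b')$ count those from block $b$ to block $b'$, and let $n_t(b)=\sum_{b'}n_t(b,b')$. Integrating out $\mathcal B$ gives
$$\mathbb P(E_{t+1}=(u,v)\mid f,\gamma,E_1,\dots,E_t)=p(u,v)\,\frac{1+(r-1)n_t(b,b')}{1+(r-1)n_t(b)/K}.\tag{2}$$
The likelihood given $f,\gamma$ is thus $W(\sigma)\prod_tp(E_t)$, where $W(\sigma)$ is the product of the fractions in (2) along the sample.

### 2.4 Statistical Properties

Consider one block, with activity $\gamma$ and ranked weights $w_1\ge w_2\ge\cdots$. After its $k$ heaviest nodes are merged, the sum of squared weights is
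$$Q_k=(w_1+\dots+w_k)^2+\sum_{i>k}w_i^2 .$$

**Definition 2.3 (Merging rules).** A *rule* is a positive integer random variable $k$ with finite mean that is a function of $w$, $\gamma$ and an independent uniform variable. For $c>0$, put $a(k)=\mathbb E[\gamma^2Q_k]$, $q(k)=\mathbb E Q_k$, and
$$\Phi(k)=\frac c2\,a(k)q(k)-\mathbb E(k-1),\qquad F(c)=\sup_k\Phi(k).$$

The function $F$ is finite and convex. It is therefore differentiable at all but countably many $c$, and we call the points of differentiability *regular*.

**Proposition 2.4.** *For regular $c$, $q(k_j)$ has the same limit $q^*(c)$ along every sequence of rules with $\Phi(k_j)\to F(c)$. The following hold on the regular points.*

*(a) We have $q_0\le q^*(c)<1$. Moreover, $q^*(c)\to q_0$ as $c\to0$, and $q^*(c)\to1$ as $c\to\infty$.*

*(b) If $\omega<\infty$, then $q^*(c)>q_0$ for every $c$.*

*(c) If $\omega=\infty$, then $q^*=\sqrt{2F'}$, and $q^*(c)$ attains the maximum in*
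$$F(c)=\max_{x\ge0}\Big\{\mathbb E\max_{k\ge1}\,(cxQ_k-k+1)-\frac{cx^2}2\Big\}.\tag{3}$$
*There is $c_0\in[4/(1+q_0),\,2/q_0]$ such that $q^*=q_0$ below $c_0$ and $q^*>q_0$ above it.*

*(d) If $\omega=\infty$, there is $d(\alpha)>0$ such that $q^*$ has a jump of size at least $d(\alpha)$ for all sufficiently large $\theta$.*

**Theorem 2.5 (Exact risk).** *In the model of Definition 2.1, let $K\to\infty$ and $m^2/(K^3\log K)\to\tau\in(0,\infty)$. Put*
$$h=r\log r-r+1,\qquad \kappa=\begin{cases}3/4,&\omega<\infty,\\ 1,&\omega=\infty,\end{cases}\qquad c=\frac{\tau h}{\kappa}.$$
*If $c$ is regular, then*
$$\mathcal R(m,K)\to1-q^*(c).$$

**Corollary 2.6 (Number of recoverable communities).** *In the same model, let $m,K\to\infty$. Then $\mathcal R(m,K)\to0$ if and only if $K=o(m^{2/3}/(\log m)^{1/3})$. If $m^2/(K^3\log K)\to0$, then $\mathcal R(m,K)\to1-q_0$, the risk of leaving every node alone.*

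These results are proved in Sections A.1, A.4 and A.6.

## 3 Inference

### 3.1 A penalized collision estimator

A *cell* of a partition $\eta$ is a product of two of its classes. Let $C(\eta)$ count the interactions that fall in a cell already occupied by an earlier interaction. With $\mu=m^2/(2K^2)$, define
$$T(\eta)=C(\eta)\log r-(r-1)\mu\,\hat a(\eta)\hat q(\eta).$$

**Algorithm 1.** Fix $\varepsilon\in(0,1)$.

1. Call $u$ *heavy* if $\hat f_u\ge\varepsilon$ and $\hat\gamma_u:=\hat z_u/\hat f_u\ge\varepsilon$.
2. Call $\eta$ *eligible* if each non-singleton class has at most $\lceil1/\varepsilon\rceil$ nodes, all heavy, whose values $\hat\gamma_u$ differ by at most $\delta_1=K^{-1/4}\log^5K$.
3. Return an eligible $\hat\sigma_\varepsilon$ that maximizes $\Psi(\eta)=T(\eta)-(\kappa+\varepsilon)\,\mathrm{rk}(\eta)\log K$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.5,*
$$\limsup_{\varepsilon\to0}\ \limsup_{K\to\infty}\ \mathbb E\mathcal L(\hat\sigma_\varepsilon)\le1-q^*(c).$$

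### 3.2 A polynomial-time algorithm

The second algorithm adapts the classical idea of counting common neighbors [8].

**Algorithm 2.** Fix $\varepsilon\in(0,1)$ and $\tau_\varepsilon>0$, and put $m_0=\lceil(\tau_\varepsilon K^3\log K)^{1/2}\rceil$.

1. Let $G$ count the ordered pairs $s\ne t$ in $[m_0]$ with $S_s=S_t$. Let $G_{uv}$ count those that also have $R_s=u$ and $R_t=v$.
2. Join distinct nodes with $\hat f_u,\hat f_v\ge\varepsilon$ if $G_{uv}\ge\sqrt r\,G\hat f_u\hat f_v/K^2$.
3. Return the connected components, breaking any with more than $2/\varepsilon$ nodes into singletons.

**Theorem 3.2.** *In the model of Definition 2.1, for each $\varepsilon$ there is $\tau_\varepsilon$, depending also on the hyperparameters, with the following property. If $K\to\infty$ and $m^2\ge\tau_\varepsilon K^3\log K$, then with probability tending to one Algorithm 2 agrees with $\sigma$ on all nodes of in-degree at least $\varepsilon m/K$.*

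These theorems are proved in Sections A.3 and A.5. Section A.6 shows that Algorithm 2, with $\varepsilon\to0$ slowly, has vanishing risk whenever $K\to\infty$ and vanishing risk is possible.

## 4 Discussion

Recovery of high-degree nodes extends from two communities to any number $o(m^{2/3}/(\log m)^{1/3})$ tending to infinity, and needs no initial labeling. Beyond that range no method has vanishing risk.

The lower bound averages over the Dirichlet propensity matrix. It therefore also bounds the worst case over matrices, but it does not apply to each fixed matrix. A strongly assortative matrix may allow more communities. We have not treated block-specific $(\alpha,\theta)$ or posts with several commentators. We also do not know whether the exact curve can be attained in polynomial time, particularly near a jump.

## A Appendix

### A.1 Proof of Proposition 2.4

**Existence of $q^*$.** Along a maximizing sequence, every limit point of $aq/2$ is a subgradient of $F$ at $c$. Hence $aq\to2F'(c)$.

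We use a lattice argument as in [15]. For rules $k,k'$, let $k^+=\max(k,k')$ and $k^-=\min(k,k')$, and mark their values of $a,q$ accordingly. We have $a^++a^-=a+a'$, and likewise for $q$ and $\mathbb Ek$. Since $Q_k$ increases with $k$,
$$a^+q^++a^-q^--aq-a'q'=(a-a^-)(q'-q^-)+(a'-a^-)(q-q^-)\ge0 .$$
So the pointwise maximum and minimum of two maximizing sequences are also maximizing. Along them, $q_0|q-q'|\le a^+q^+-a^-q^-\to0$. Applying this to arbitrary subsequences gives a common limit.

**(a)** If $\Phi(k)\ge0$, then $\mathbb E(k-1)\le c\,\mathbb E\gamma^2/2$. Also
$$0\le Q_k-Q_1\le(k-1)/2,\tag{4}$$
because $2w_1w_2\le1/2$ and $Q_k\le1$. Thus $q_0\le q^*\le q_0+c\,\mathbb E\gamma^2/4$.

By Markov's inequality, all such rules have $\mathbb P(k\le k_0)\ge1/2$ for some $k_0=k_0(c)$. As $Q_{k_0}<1$ almost surely, $q^*<1$. Finally, each constant rule $j$ gives
$$\tfrac c2\mathbb E\gamma^2\,q^*\ge F(c)\ge\tfrac c2\mathbb E\gamma^2(\mathbb EQ_j)^2-j.$$
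Let $c\to\infty$ and then $j\to\infty$.

**(b), (c)** Expanding the product $aq$ around the rule $1$ gives
$$\Phi(k)-\Phi(1)\ge\mathbb E\big[\tfrac c2q_0(\gamma^2+\mathbb E\gamma^2)(Q_k-Q_1)-(k-1)\big].$$
Take $k=2$ on the event $cq_0(\gamma^2+\mathbb E\gamma^2)w_1w_2>1$, and $k=1$ elsewhere. This event has positive probability if $\omega<\infty$. It also does if $\omega=\infty$ and $c>2/q_0$, since $w_1w_2$ has essential supremum $1/4$. In both cases $F(c)>\Phi(1)$. This forces $q^*>q_0$, because $q(k_j)\to q_0$ would imply $a(k_j)\to a(1)$ by Cauchy–Schwarz.

Now let $\omega=\infty$, so that $a=q$. Then $q^*=\sqrt{2F'}$ is nondecreasing. By (4),
$$\Phi(k)-\Phi(1)\le(q(k)-q_0)\big(\tfrac c2(1+q_0)-2\big),$$
so $q^*=q_0$ for $c<4/(1+q_0)$.

Writing $q^2/2=\max_x(xq-x^2/2)$ and exchanging suprema gives (3). Evaluating along a maximizing sequence shows that $x=q^*$ attains it. The rule $k^*$ that maximizes $cq^*Q_k-k$ pointwise then has $\Phi(k^*)=F(c)$, so $q(k^*)=q^*$.

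**(d)** Fix $\alpha$. The Ewens–Pitman sampling formula [14, Theorem 3.2], applied to four draws, gives
$$\mathbb EQ_1^2=\frac{(1-\alpha)(2-\alpha)(3-\alpha)+(\theta+\alpha)(1-\alpha)^2}{(\theta+1)(\theta+2)(\theta+3)}=q_0^2(1+O(1/\theta)).$$
Hence $\mathbb P(Q_1\ge2q_0)=O(1/\theta)$. Cauchy–Schwarz gives $Q_k-Q_1\le(k-1)Q_1$. So if $cq^*\le1/(2q_0)$, then $k^*=1$ unless $Q_1\ge2q_0$, and $q^*=O(1/\theta)$. For any fixed $C$ and all $c\le C\theta$, it follows that
$$q^*(c)=O(1/\theta)\quad\text{or}\quad q^*(c)\ge1/(2C).$$

The first alternative holds for small $c$. Now consider the rule that merges all nodes of weight at least $1/\theta$, which has $k\le\theta$. Since $V_{1,1}$ is a size-biased pick from the weights, the expected mass of these nodes is $\mathbb P(V_{1,1}\ge1/\theta)$. For large $\theta$ this exceeds some $\lambda(\alpha)>0$. Thus $q(k)\ge\lambda^2$, and
$$q^*(c)^2\ge2F(c)/c\ge\lambda^4-2\theta/c.$$
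With $C=8/\lambda^4$, the second alternative holds on $[C\theta/2,C\theta]$ for large $\theta$. The monotone function $q^*$ therefore jumps by at least $1/(4C)$. ∎

### A.2 Three lemmas

Write $N=K\log K$, $n=m/K$ and $\delta=K^{-1/4}\log^2K$. "Whp" means with probability tending to one as $K\to\infty$. Asymptotic bounds on random quantities hold whp, uniformly over the partitions considered. Their constants may depend on $\varepsilon$ and $L$, which are fixed as $K\to\infty$.

Given $\eta$, two blocks are *linked* if some class of $\eta$ meets both. We call $\eta$ *$L$-local* if each block is linked to at most $L$ blocks, itself included. For such $\eta$, Cauchy–Schwarz shows that $a(\eta)$ and $q(\eta)$ are $O(1)$.

**Lemma A.1 (Degrees).** *Let $K\to\infty$.*

*(a) If $n\to\infty$, then $\hat a=a+o(1)$ and $\hat q=q+o(1)$ uniformly over $L$-local partitions. Also $\hat q(\sigma)\to1$ in mean.*

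*(b) If $m\ge K^{3/2}$, then whp $\max_b\gamma_b\le\log^2K$, and*
$$|\hat f(A)-f(A)|\le\delta,\qquad|\hat z(A)-z(A)|\le\delta$$
*for every $A=\{b\}\times I$ with $I$ an interval of $\mathbb N$.*

*Proof.* Put $\beta_b=K\sum_{b'}\pi_{b'}\mathcal B(b',b)$. The entries in a column of $\mathcal B$ are independent, with mean $1/K$ and
$$\mathbb E(K\mathcal B(b',b))^j\le j!\,r^j.\tag{5}$$
Thus $\beta_b$ has bounded moments, mean one and variance $O(1/K)$. The variable $K\pi_b$ also has bounded moments, and $K\pi_b-\gamma_b\to0$ in probability. Given the parameters, the in-degree and out-degree of block $b$ are binomial with means $n\beta_b$ and $nK\pi_b$. Given these degrees, the nodes involved are i.i.d. draws from the block's weights.

For (a), let $e_b$ be the sum of $|\hat f_u-f_u|$ over block $b$. By the above and Scheffé's lemma, $e_1\to0$ in probability. Its fourth moment is bounded, so $\mathbb Ee_1^2\to0$. Each class meets at most $L$ blocks, so the triangle and Cauchy–Schwarz inequalities give
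$$\big(\sqrt{\hat q(\eta)}-\sqrt{q(\eta)}\big)^2\le\frac LK\sum_be_b^2 .$$
This proves both claims about $\hat q$, since $q(\sigma)=1$. The proof for $\hat a$ is the same.

For (b), the Gamma tail bounds $\max\gamma_b$. Bernstein's inequality and (5) give
$$\max_b|\beta_b-1|+\Big|K^{-1}\sum_b\gamma_b-1\Big|=O(K^{-1/3}).\tag{6}$$
Apply Bernstein's inequality to the block degrees and the Dvoretzky–Kiefer–Wolfowitz inequality within each block. A union bound gives errors $O(K^{-1/4}\log^{3/2}K)$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by $f$, $\gamma$ and any independent random naming of nodes.

**Lemma A.2 (Collisions).** *Let $m^2/(K^3\log K)\to\tau\in(0,\infty)$. Let $\mathcal H$ be a $\mathcal G$-measurable family of $e^{O(N)}$ partitions, all $L$-local.*

*(a) For $\mathcal G$-measurable weights $\nu\ge0$ of total mass at most $e^{o(N)}$,*
$$\sum_{\eta\in\mathcal H}\nu(\eta)\,e^{T(\eta)-T(\eta\wedge\sigma)}\le e^{o(N)}.$$

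*(b) If $|\mathcal H|=e^{O(K)}$ and all members refine $\sigma$, then $T(\eta)=h\mu\,a(\eta)q(\eta)+o(N)$ on $\mathcal H$.*

*(c) We have $\log W(\sigma)=T(\sigma)+o(N)$.*

*Proof.* Add the partitions $\eta\wedge\sigma$ to $\mathcal H$, and write $s=aq$. Note that $m=K^{3/2+o(1)}$ and $\mu\sim\tau N/2$. We condition on $\mathcal G$, on the event that the bounds on $\gamma$ above hold. Every cell of a local partition then has $p$-mass at most $K^{-2+o(1)}$.

By (5), the expected number of $j$-sets of interactions lying in one $\sigma$-cell is at most $K^{2-j/2+o(1)}$. So whp no $\sigma$-cell holds five interactions, and at most $K^{1/2+o(1)}$ hold three or more. Lemma A.1 gives $n_m(b)\le K^{0.6}$ for all $b$. Taking logarithms in (2),
$$\log W(\sigma)=C(\sigma)\log r-(1+o(1))\frac{r-1}{2K}\sum_bn_m(b)^2+o(N).$$
Here $\sum_bn_m(b)^2/(2K)=\mu\hat a(\sigma)$ and $\hat q(\sigma)\to1$. This proves (c).

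For the next two estimates, stop the process when some $n_t(b)$ exceeds $K^{0.6}$ or some $n_t(b,b')$ exceeds four. Whp it is never stopped.

*Mass of visited cells.* Let $\eta[j]$ be the $\eta$-cell containing $E_j$, and let $M_t(\eta)=\sum_{j\le t}p(\eta[j])$. Before stopping, the law (2) is within total variation $O(K^{-0.4})$ of $p$. The increments of $K^2M_t$ thus have conditional mean $s(\eta)+o(1)$, and they are bounded by $K^{o(1)}$. By Azuma's inequality, a martingale deviation of $m/\log K$ has probability at most $\exp(-K^{3/2-o(1)})$. A union bound over $\mathcal H$ and $t\le m$ gives
$$M_t(\eta)=t\,s(\eta)/K^2+o(m/K^2).\tag{7}$$

*Near pairs.* Call two interactions *near* if their poster blocks are linked and their commentator blocks are linked. Before stopping, the next interaction is near an earlier one with conditional probability at most $mK^{-2+o(1)}$. The number $J$ of such steps therefore has $\mathbb Ee^J\le\exp(K^{1+o(1)})$. By a union bound, whp $J\le K^{5/4}$ for all $\eta\in\mathcal H$. Each interaction is near at most $4L^2$ others. So only $O(K^{5/4})$ interactions are near any other.

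*The compensator.* Let $O_t=\bigcup_{j\le t}\eta[j]$. By (2), the conditional probability that $E_{t+1}\in O_t$ is
$$(1+o(1))\Big[p(O_t)+(r-1)\sum_{j\le t}p(O_t\cap\sigma[j])\Big].$$
If $E_j$ is near no other interaction, then $\eta[j]$ is visited once and $O_t\cap\sigma[j]=(\eta\wedge\sigma)[j]$. The remaining $j$ contribute at most $K^{-3/4+o(1)}=o(m/K^2)$. The bracket is therefore $M_t(\eta)+(r-1)M_t(\eta\wedge\sigma)+o(m/K^2)$. Summing over $t$ and using (7), the compensator of $C(\eta)$ is
$$\Lambda(\eta)=\mu\,[s(\eta)+(r-1)s(\eta\wedge\sigma)]+o(N).\tag{8}$$

Any adapted sum $X$ of indicators with compensator $\Lambda$ satisfies
$$\mathbb E\exp\{\lambda X-(e^\lambda-1)\Lambda\}\le1\qquad(\lambda\in\mathbb R).\tag{9}$$

For (a), take $X=C(\eta)-C(\eta\wedge\sigma)$. This is a sum of indicators, because a collision for $\eta\wedge\sigma$ is also one for $\eta$. By (8), its compensator is $\mu[s(\eta)-s(\eta\wedge\sigma)]+o(N)$. Use (9) with $\lambda=\log r$, sum against $\nu$, and apply Markov's inequality. Lemma A.1 lets us replace $s$ by $\hat a\hat q$.

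For (b), take $X=C(\eta)$ and $\lambda=\pm(\log K)^{-1/2}$. A union bound gives
$$C(\eta)=\Lambda(\eta)+O(K\sqrt{\log K})=r\mu s(\eta)+o(N).$$
Substitute this in the definition of $T$. ∎

For $\eta\le\sigma$ of finite rank, put $\Phi(\eta)=\frac c2a(\eta)q(\eta)-\mathrm{rk}(\eta)/K$. With $c=\tau h/\kappa$, part (b) reads
$$T(\eta)-\kappa\,\mathrm{rk}(\eta)\log K=\kappa N\Phi(\eta)+o(N).\tag{10}$$
Below, $o_\varepsilon(1)$ and $o_L(1)$ denote constants, free of $K$, that vanish as $\varepsilon\to0$ or $L\to\infty$.

**Lemma A.3 (Finitely many blocks).** *Let $c$ be regular.*

*(a) Whp, every finite-rank $\eta\le\sigma$ with $\Phi(\eta)\ge F(c)-\varepsilon$ has $|q(\eta)-q^*(c)|\le o_\varepsilon(1)$.*

*(b) Whp, some $\eta^*\le\sigma$ has $\Phi(\eta^*)\ge F(c)-o_\varepsilon(1)$ and merges only nodes $(b,i)$ with $f_{(b,i)}\ge2\varepsilon$, $\gamma_b\ge2\varepsilon$ and $i<1/\varepsilon$.*

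*Proof.* For (b), apply a nearly optimal rule independently in each block, and leave unmerged the nodes that violate the conditions. Use the law of large numbers, and then dominated convergence as $\varepsilon\to0$.

For (a), we may assume $\varepsilon<F(c)$. Then $\Phi(\eta)\ge0$, so $\mathrm{rk}(\eta)/K\le c\,\mathbb E\gamma^2$ whp. Let $\eta$ have rank $k_b-1$ in block $b$. Any $j$ classes in that block hold at most $j+k_b-1$ nodes. The class weights are thus majorized by those obtained from merging the $k_b$ heaviest nodes, so their sum of squares is at most $Q_{k_b}$.

Replacing $k_b$ by $\min(k_b,k_0)$ affects a fraction $O(1/k_0)$ of the blocks. By Cauchy–Schwarz, it changes the block averages of $\gamma_b^2Q_{k_b}$ and $Q_{k_b}$ by $O(k_0^{-1/2})$.

By [1], Minkowski averages of i.i.d. compact subsets of $\mathbb R^3$ with integrable norm converge in Hausdorff distance to the set of means of selections from their convex hull. Apply this to the sets $\{(\gamma_b^2Q_j,Q_j,j-1):j\le k_0\}$. The limit consists of the triples $(a(k),q(k),\mathbb E(k-1))$ of rules $k\le k_0$. Taking $k_0$ large, whp every $\eta$ as above admits a rule $k$ with
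$$a(\eta)\le a(k)+\varepsilon,\qquad q(\eta)\le q(k)+\varepsilon,\qquad\mathbb E(k-1)\le\mathrm{rk}(\eta)/K+\varepsilon .$$
Then $\Phi(k)\ge F(c)-o_\varepsilon(1)$, so $|q(k)-q^*|\le o_\varepsilon(1)$ by Proposition 2.4. Conversely, $\Phi(k)\le F(c)\le\Phi(\eta)+\varepsilon$ gives $a(\eta)q(\eta)\ge a(k)q(k)-o_\varepsilon(1)$. Since $a(k)\ge q_0$, this yields $q(\eta)\ge q(k)-o_\varepsilon(1)$. ∎

### A.3 Proof of Theorem 3.1

Put $L=\lceil1/\varepsilon\rceil$. Let $\mathcal H$ consist of the partitions whose non-singleton classes have at most $L$ nodes, all with $f_u,\gamma_b\ge\varepsilon/2$, and with activities differing by at most $2\delta_1$. Each block has at most $2/\varepsilon$ such nodes. So $|\mathcal H|=e^{O(N)}$, its members are $(2L^2+1)$-local, and $e^{O(K)}$ of them refine $\sigma$.

By Lemma A.1(b), $|\hat\gamma_u-\gamma_b|=o(\delta_1)$ whenever $f_u\ge\varepsilon/2$. Hence whp every eligible partition lies in $\mathcal H$, and the partition $\eta^*$ of Lemma A.3(b) is eligible.

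Let $j(\eta)=\mathrm{rk}(\eta)-\mathrm{rk}(\eta\wedge\sigma)$ be the number of false merges. Whp each interval of length $4\delta_1$ contains at most $K^{\kappa+o(1)}$ activities that are at least $\varepsilon/2$. This is trivial for $\omega=\infty$. Otherwise it follows from Chernoff's bound on a grid of intervals, since the Gamma density is bounded on $[\varepsilon/2,\infty)$.

A member of $\mathcal H$ with $j(\eta)=j$ is specified by $\eta\wedge\sigma$, a choice of $j$ of its classes, and the class to which each of these is attached. There are therefore at most $K^{\kappa j+o(K)}$ such members. Lemma A.2(a), with $\nu(\eta)=K^{-\kappa j(\eta)}$, gives
$$T(\eta)\le T(\eta\wedge\sigma)+\kappa j(\eta)\log K+o(N)\qquad(\eta\in\mathcal H).$$

Write $\hat\sigma=\hat\sigma_\varepsilon$ and $\eta=\hat\sigma\wedge\sigma$, which is also eligible. Then
$$\max\{\Psi(\eta),\Psi(\eta^*)\}\le\Psi(\hat\sigma)\le\Psi(\eta)-\varepsilon j(\hat\sigma)\log K+o(N).$$
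This has two consequences. First, $j(\hat\sigma)=o(K)$, so $q(\hat\sigma)-q(\eta)\le L^2j(\hat\sigma)/K=o(1)$. Second, $\Psi(\eta)\ge\Psi(\eta^*)-o(N)$. For small $\varepsilon$ we have $\mathrm{rk}(\eta^*)/K\le c\,\mathbb E\gamma^2$, so (10) gives $\Phi(\eta)\ge F(c)-o_\varepsilon(1)$.

Lemmas A.3(a) and A.1(a), with (1), now give $\mathcal L(\hat\sigma)\le1-q^*+o_\varepsilon(1)$ whp. Classes of $\hat\sigma$ have at most $L$ nodes, so $\mathcal L(\hat\sigma)\le(1+L)\hat q(\sigma)$ always. This bound is uniformly integrable, and the claim follows. ∎

### A.4 Proof of Theorem 2.5

By Theorem 3.1, only the lower bound remains. Put $\iota=\mathbf 1\{\omega<\infty\}$, so that $\kappa=1-\iota/4$.

**Reduction to finitely many units.** Fix $L\ge2$. Divide each block into $L$ *units*: the nodes $(b,l)$ for $l<L$, of type $l$, and the tail $\{b\}\times\{L,L+1,\dots\}$, of type $L$. Name the units of each type by an independent uniform permutation of $[K]$. Let $Z$ record the types and names of the two units in each interaction.

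Let $\Theta$ consist of $\sigma$, viewed as a partition of the named units, together with their weights $f_U,z_U$. Under the prior, $\sigma$ is uniform on the $(K!)^{L-1}$ partitions whose classes contain one unit of each type. Given $\sigma$, the classes carry i.i.d. weights and activities. The normalized weights within the tails are independent GEM$(\alpha,\theta+(L-1)\alpha)$ sequences, independent of $(Z,\Theta)$. Hence $\mathbf Y_m$ and $\Theta$ are conditionally independent given $Z$.

Let $\Theta'$, with partition $\sigma'$, be an independent draw from the posterior given $Z$. Let $X_{st}$ indicate that $R_s,R_t$ share a block, and put $\mathcal V(m,K)=K\,\mathbb E\operatorname{Var}(X_{12}\mid\mathbf Y_m)$. Any guess of a Bernoulli variable errs with probability at least its variance. By exchangeability of the interactions,
$$\mathcal R(m,K)\ge\Big(1-\frac1m\Big)\mathcal V(m,K)\ge\frac K{m^2}\sum_{s,t}\mathbb E\operatorname{Var}(X_{st}\mid Z)=\mathbb E[\hat q(\sigma)-\hat q(\sigma\wedge\sigma')].\tag{11}$$
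The last integrand is nonnegative. By Lemma A.1(a), it suffices to show that whp
$$q(\sigma\wedge\sigma')\le q^*(c)+o_L(1).\tag{12}$$

For a partition $\eta$ of the units, let $\rho(\eta)$ be $LK$ minus its number of classes. There are $e^{O(K)}$ such partitions refining $\sigma$. The possible values of $\sigma'$ form a family of $e^{O(N)}$ partitions, all $L^2$-local.

**A bound on the posterior.** The empirical marginals maximize a product likelihood. So the likelihood of any $\Theta'$ is at most $\hat\ell\,W(\sigma')$, where
$$\hat\ell=\prod_t\frac{\hat z(S_t)\hat f(R_t)}{K^2}$$
and $S_t,R_t$ now denote units.

Say that $\Theta'$ *fits* $Z$ if its unit weights are within $\delta$ of $\hat f,\hat z$ and $\log W(\sigma')\le T(\sigma')+e_KN$. By Lemmas A.1(b) and A.2(c), we can choose $e_K\to0$ so that $\Theta$ fits whp. Then $\Theta'$ also fits whp, because $(Z,\Theta')$ and $(Z,\Theta)$ have the same law.

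Let $\nu(\sigma')$ be the probability that a fresh prior draw has partition $\sigma'$ and all unit weights within $2\delta$ of the true $f_U,z_U$. This quantity is $\mathcal G$-measurable. Put $\nu_\eta=\sum_{\sigma':\,\sigma'\wedge\sigma=\eta}\nu(\sigma')$, and let $\ell(Z)$ be the marginal probability of $Z$. Whp, for all unit partitions $\eta\le\sigma$,
$$\mathbb P(\Theta'\text{ fits},\ \sigma'\wedge\sigma=\eta\mid Z,\Theta)\le\frac{\hat\ell\,e^{o(N)}}{\ell(Z)}\sum_{\sigma'\wedge\sigma=\eta}\nu(\sigma')e^{T(\sigma')}\le\frac{\hat\ell}{\ell(Z)}\,\nu_\eta\,e^{T(\eta)+o(N)}.\tag{13}$$
The second inequality is Lemma A.2(a) for the weights $\nu(\sigma')/\nu_{\sigma'\wedge\sigma}$, with $0/0=0$. Their total is $e^{O(K)}$.

We next bound $\nu_\eta$ from above and $\ell(Z)$ from below. Both bounds contain the term $D=(1+\iota)LN/4$, which will cancel.

**Prior mass of an overlap.** We claim that
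$$\log\nu_\eta\le-D-\Big(\kappa-\frac1{4(L-1)}\Big)\rho(\eta)\log K+o(N).\tag{14}$$

Call a block *ordinary* if its unit weights $f_U$ are at least $1/\log K$ and its activity lies in $[1/\log K,\log K]$. Whp all but $o(K)$ blocks are ordinary. The unit weights of a block have a density on the $(L-1)$-simplex, proportional to a product of powers of the weights and their tail sums. This density is at most $K^{o(1)}$ where all weights exceed $1/(2\log K)$. The same bound holds for the Gamma density above $1/(2\log K)$.

Call a set $A$ containing one unit of each type *ordinary* if it meets only ordinary blocks. In a prior draw, $f'_U$ sums to one on each class, and $z'_U/f'_U$ is constant on each class. So if $\nu(\sigma')>0$, each ordinary class $A$ of $\sigma'$ has two properties:

1. $|f(A)-1|\le2L\delta$.
2. The activities of the blocks that meet $A$ differ by $O(\delta\log^2K)$.

Fix a set $A$ meeting $j\ge2$ blocks. It contains a nonempty proper subset of the units of each of them. Property 1 thus confines the weights of one block, given the others, to a slab of width $O(\delta)$. The activities are independent of the weights. By the density bounds, $A$ is ordinary and has both properties with probability at most
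$$K^{-1/4-\iota(j-1)/4+o(1)}.$$
There are $O(K^j)$ sets meeting $j$ blocks. By Markov's inequality, whp at most $K^{1+\kappa(j-1)-1/4+o(1)}$ of them qualify. For $j=1$ there are at most $K$.

Now let $\nu(\sigma')>0$ and $\sigma'\wedge\sigma=\eta$, and write $\rho=\rho(\eta)$. The $o(K)$ classes of $\sigma'$ that are not ordinary can be chosen in $K^{o(K)}$ ways. Let $k_j$ count the ordinary classes that meet $j$ blocks. Counting the classes of $\eta$ gives
$$\sum_jk_j=K-o(K),\qquad\sum_j(j-1)k_j\le(L-1)K-\rho,\qquad k_1\le\frac\rho{L-1}.$$
The classes are unordered, and $K^{k_j}/k_j!\le e^K$. Summing over the polynomially many vectors $(k_j)$, the number of such $\sigma'$ is at most
$$K^{\kappa((L-1)K-\rho)-K/4+\rho/(4(L-1))+o(K)}.$$
Applying the density bounds to each ordinary class of the fresh draw gives
$$\nu(\sigma')\le(K!)^{-(L-1)}K^{-(L-1+\iota)K/4+o(K)}.$$
Multiplying the last two bounds proves (14), because
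$$\kappa(L-1)-\tfrac14-(L-1)-\tfrac14(L-1+\iota)=-\tfrac14(1+\iota)L.$$

**The marginal likelihood.** We claim that, for every unit partition $\eta\le\sigma$,
$$\log\ell(Z)\ge\log\hat\ell+T(\eta)-D-\kappa\rho(\eta)\log K-o(N).\tag{15}$$

A *code* consists of a partition of the named units, a number $\tilde f_U$ for each unit and, if $\omega<\infty$, a number $\tilde\gamma_A$ for each class. If $\omega=\infty$, set $\tilde\gamma_A=1$. The square roots of the chosen numbers must be positive multiples of $n^{-1/2}$ not exceeding $2\log K$. This leaves $K^{1/4+o(1)}$ choices for each. At most $2^{LK}(LK)^\rho$ partitions have a given value of $\rho$. So the number of codes with that value is at most
$$K^{\rho+LK/4+\iota(LK-\rho)/4+o(K)}=\exp\{D+\kappa\rho\log K+o(N)\}.$$

Given a code, put $\tilde z_U=\tilde\gamma_A\tilde f_U$ for $U\in A$. Let $\tilde p$ be the product law with marginals proportional to $\tilde z$ and $\tilde f$. Let $O_t$ be the union of the code's cells occupied by time $t$. Then
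$$\tilde\ell(Z)=\prod_{t=1}^m\frac{\tilde p(E_t)\,r^{\mathbf 1\{E_t\in O_{t-1}\}}}{1+(r-1)\tilde p(O_{t-1})}$$
is a probability mass function. Let $\bar\ell$ be the mixture obtained by choosing $\rho$ uniformly and then a uniform code with that value. Since $\mathbb E[\bar\ell(Z)/\ell(Z)]\le1$, whp $\ell(Z)\ge\bar\ell(Z)/K$. It remains to find a code with partition $\eta$ and $\log\tilde\ell\ge\log\hat\ell+T(\eta)-o(N)$.

Round the true weights and, if $\omega<\infty$, the true activities upward to the grid. Then $\tilde f-f$ and $\tilde z-z$ are nonnegative and at most $K^{-1/4+o(1)}$. So $\tilde p$ and $p$ differ by $o(K^{-2})$ on each cell of $\eta$. By (7),
$$\sum_t\tilde p(O_{t-1})\le\mu a(\eta)q(\eta)+o(N).$$
Hence $\log\tilde\ell\ge\sum_t\log\tilde p(E_t)+T(\eta)-o(N)$.

Next, use $\log x\le x-1$ for the normalizing constants, and $x\log(x/y)-x+y\le(x-y)^2/y$. These give
$$\log\hat\ell-\sum_t\log\tilde p(E_t)\le n\sum_U\Big[\frac{(\hat f_U-\tilde f_U)^2}{\tilde f_U}+\frac{(\hat z_U-\tilde z_U)^2}{\tilde z_U}\Big].\tag{16}$$
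Because we rounded upward,
$$\frac{(\hat f_U-\tilde f_U)^2}{\tilde f_U}\le\frac{2(\hat f_U-f_U)^2}{f_U}+8\Big(\sqrt{\tilde f_U}-\sqrt{f_U}\Big)^2,$$
and likewise for $z$. The rounding terms sum to $O(K/n)$, since $\sum_b\gamma_b=O(K)$. The other terms do not depend on $\eta$. Given $f,\gamma,\mathcal B$, each has mean $O(1/n)$, by the binomial variance formula and (6). So (16) is $o(N)$ whp, which proves (15).

**Conclusion.** Take $\eta^*$ from Lemma A.3(b) with $\varepsilon=1/L$. It merges only nodes of index below $L$. Making each tail one class gives a unit partition with $\rho=\mathrm{rk}(\eta^*)$ and no smaller values of $a$ and $q$. By (15) and Lemma A.2(b),
$$\log\ell(Z)\ge\log\hat\ell-D+\kappa N\,(F(c)-o_L(1)).$$

Insert this, (14) and Lemma A.2(b) into (13), and sum over the $e^{O(K)}$ overlaps. Since $4\kappa\ge3$, whp $\eta=\sigma\wedge\sigma'$ satisfies
$$\frac c2a(\eta)q(\eta)-\Big(1-\frac1{3(L-1)}\Big)\frac{\rho(\eta)}K\ge F(c)-o_L(1).$$
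For large $L$ the right side is positive, so $\rho(\eta)/K\le c\,\mathbb E\gamma^2$. The factor in parentheses can therefore be replaced by one, at a further cost $o_L(1)$.

Obtain $\eta^\circ$ from $\eta$ by turning all tail nodes into singletons. Then $\mathrm{rk}(\eta^\circ)\le\rho(\eta)$. In each block the sum of squared weights falls by at most twice the tail's weight, whose mean is $o_L(1)$. So whp $a$ and $q$ fall by $o_L(1)$, and $\Phi(\eta^\circ)\ge F(c)-o_L(1)$. Lemma A.3(a) now gives (12).

Letting $L\to\infty$ in (11) shows that both $\mathcal V(m,K)$ and $\mathcal R(m,K)$ have lower limit at least $1-q^*(c)$. ∎

### A.5 Proof of Theorem 3.2

Apply Lemma A.1 to the first $m_0$ interactions. The partition into singletons has $a\to q_0\mathbb E\gamma^2\ge q_0$. So whp
$$G/K^2\ge\tfrac12q_0\tau_\varepsilon\log K,\qquad\max_bn_{m_0}(b)\le K^{1/2+o(1)}.$$
Condition on $f$, $\gamma$ and the first $m_0$ posters, on this event. The rows of $\mathcal B$ keep their independent Dirichlet laws.

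Fix distinct nodes $u,v$ with $f_u,f_v\ge\varepsilon/2$. The Dirichlet second moments give
$$\mathbb EG_{uv}=(1+o(1))\,r^{\mathbf 1\{u,v\text{ share a block}\}}\,Gf_uf_v/K^2 .$$
The contributions to $G_{uv}$ from different poster blocks are independent. Let $J_b$ count the first $m_0$ interactions that go from block $b$ to $\{u,v\}$. The contribution of block $b$ is at most $J_b^2$, and at most one if $J_b\le2$. By (5), $\mathbb P(J_b\ge j)\le x^j$ for all $j$, where
$$x=2r\max_bn_{m_0}(b)/K\le K^{-1/2+o(1)}.$$

Let $G'_{uv}$ be the sum of the contributions after each is capped at one. Then $\mathbb E(G_{uv}-G'_{uv})=O(Kx^3)=o(1)$. Outside an event of probability $Kx^8+(Kx^3)^6\le K^{-3+o(1)}$, every $J_b$ is at most seven and at most five of them exceed two. In that case $G_{uv}-G'_{uv}=O(1)$.

By Chernoff's bound, if $\tau_\varepsilon$ is large enough, $G'_{uv}$ is within a factor $r^{1/4}$ of its mean with probability at least $1-K^{-3}$. A union bound covers the $O(K^2)$ pairs.

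By Lemma A.1(b), whp every node with $\hat f_u\ge\varepsilon$ has $f_u\ge\varepsilon/2$ and $\hat f_u=(1+o(1))f_u$. So every test in step 2 is correct. A block has at most $2/\varepsilon$ such nodes, so step 3 breaks no component. ∎

### A.6 Proof of Corollary 2.6

The condition on $K$ is equivalent to $m^2/(K^3\log K)\to\infty$. Indeed, both conditions hold when $K\le\sqrt m$, both fail when $K\ge m$, and otherwise $\log K\asymp\log m$.

Suppose the ratio diverges, and fix $\varepsilon$. Whp the output $\hat\sigma$ of Algorithm 2 refines $\sigma$ and merges, within each block, all nodes of weight at least $2\varepsilon$. By (1) and Lemma A.1(a),
$$\mathcal L(\hat\sigma)\le1-\mathbb E\Big(\sum_iw_i\mathbf 1\{w_i\ge2\varepsilon\}\Big)^2+o(1)=o_\varepsilon(1)+o(1).$$
The bound $\mathcal L(\hat\sigma)\le(1+2/\varepsilon)\hat q(\sigma)$ gives uniform integrability. Letting $\varepsilon\to0$ slowly yields $\mathbb E\mathcal L(\hat\sigma)\to0$.

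Suppose instead that the ratio stays below $\tau$ along a subsequence. We may choose $\tau$ so that $c=\tau h/\kappa$ is regular. The quantity $\mathcal V(m,K)$ is nonincreasing in $m$. By (11) and the last line of Section A.4,
$$\liminf\mathcal R(m,K)\ge1-q^*(c)>0$$
along that subsequence.

If the ratio tends to zero, let $c\to0$ to get $\liminf\mathcal R(m,K)\ge1-q_0$. Leaving every node alone has risk $(1-1/m)\,\mathbb E\beta_1^2\,(1-q_0)$, which tends to $1-q_0$. ∎
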